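\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Efficient Parallel Matching without Re-randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The local max algorithm builds a matching by repeatedly taking all edges that are heavier than their neighbors. Its known linear work bound needs fresh random weights in every iteration. We show that one uniformly random order of the edges, kept throughout, suffices: on every graph with $m$ edges, the numbers of edges present in the iterations add up to at most $2m$ in expectation. This answers a question of Birn et al. Geometric shrinking fails, however: the worst case expected fraction of edges left after $t$ iterations is $\Theta(1/t^2)$. For a uniformly random order and an $n$-node graph given as an adjacency array, we also compute the same matching on a CREW PRAM in $\Oh{\log n}$ time and linear work with high probability, improving the earlier $\Oh{\log^2 n}$ time bound. The bound $2m$ extends to Luby's independent set algorithm run with a single random permutation.
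\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\ge1$ edges. A matching is a set of pairwise disjoint edges, and it is maximal if every other edge meets one of them. The \emph{greedy} algorithm scans the edges from heaviest to lightest and takes each edge whose end points are still unmatched. Its output is maximal and, for nonnegative weights, has at least half the optimal weight.

The \emph{local max} algorithm \cite{Preis,Hoepman} is the natural parallel form of greedy. In each iteration it matches all edges that are heavier than all their remaining neighbors, and deletes them together with these neighbors. Birn et al.~\cite{Birn} show that if the order of the edges is drawn anew at random in each iteration, then each iteration deletes at least half of the edges in expectation. The edge counts of all iterations thus add up to at most $2m$ in expectation. From this they obtain efficient maximal matching algorithms in several models, including a CREW PRAM algorithm with $\Oh{\log^2n}$ time and linear work. They observe that re-randomization makes no noticeable difference in experiments, and ask whether it can be omitted. The question also matters for inputs with random weights, where redrawing the order would lose the approximation guarantee.

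With a fixed order, the surviving edges are no longer in random order after the first iteration. Blelloch, Fineman and Shun \cite{BFS} prove that there are nevertheless only $\Oh{\log^2n}$ iterations with high probability, and Fischer and Noever \cite{FN} improve this to $\Oh{\log n}$. This bounds the work of local max by $\Oh{m\log n}$. Linear work is reached in \cite{BFS} by modified algorithms that avoid looking at all surviving edges. Along these lines, Blelloch and Brady \cite{BB} compute the random order greedy matching with linear expected work and $\Oh{\log^2 n}$ depth in a fork-join model with concurrent writes. We know of no earlier linear bound for local max itself. The closest statement about its first iterations is due to Behnezhad et al.~\cite{BCMT}. They stop the independent set version after $r$ iterations and bound the resulting loss in a correlation clustering objective, rather than the number of surviving edges.

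If any maximal matching will do, then $\Oh{\log n}$ expected time is possible with concurrent writes \cite{II}, and linear work with polylogarithmic depth is possible deterministically \cite{GJ}. For the CREW PRAM, the best published time bound with linear work that we know of is still $\Oh{\log^2n}$; see also the recent extension to hypergraphs \cite{RSSW}.

{\bf Our contributions.} Throughout, we assume that the edges are in \emph{random order}: the weights never change, and sorting by weight gives a uniformly random permutation. This covers unit weights, and independent identically distributed weights, if ties are broken at random once. The graph is arbitrary. We make no claim about adversarial weights.

We show that local max keeps the bound $2m$ without re-randomization, and that at most $4m/t^2$ edges survive $t$ iterations in expectation (Theorem~\ref{thm:main}). For each $t$ there are graphs on which almost $m/(t+1)^2$ edges survive in expectation (Theorem~\ref{thm:lower}). So the work bound of \cite{Birn} remains true, with the same constant, although the geometric shrinking behind it does not.

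We then use the quadratic decay to compute the local max matching on a CREW PRAM in $\Oh{\log n}$ time and $\Oh{n+m}$ work with high probability (Theorem~\ref{thm:crew}). This saves a factor $\log n$ over \cite{Birn}, and the output is exactly the greedy matching of the given weights. Finally, we prove the bound $2m$ for Luby's algorithm \cite{Luby} with one random order of the nodes (Theorem~\ref{thm:mis}).

\section{Parallel Local Max with Fixed Weights}\label{s:parallel}

Let $E_t$ be the set of edges left after $t$ iterations, so that $E_0=E$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every graph with edges in random order and every integer $r\ge1$,
\[ \sum_{t\ge r}\Ex|E_t|\le \frac mr . \]
In particular, $\sum_{t\ge0}\Ex|E_t|\le 2m$, and $\Ex|E_t|\le 4m/t^2$ for all $t\ge1$.
\end{theorem}

The proof needs some notation and two short lemmas. Let $N(f)$ be the set of edges other than $f$ that share an end point with $f$, and let $N[f]=N(f)\cup\{f\}$. Let $H(f)$ be the set of edges in $N(f)$ that are heavier than $f$. Let $M$ be the output of local max. For $f\in M$ let $R(f)$ be the iteration in which $f$ is matched, and put $R(f)=\infty$ for $f\notin M$.

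An edge $g$ is deleted in iteration $\rho(g)=\min_{f\in N[g]}R(f)$. An edge attaining this minimum is locally maximal while $g$ is present, so it is at least as heavy as $g$. Hence every edge outside $M$ has a heavier neighbor in $M$. By induction along the order, the greedy matching is the only matching with this property. Let $p(g)$ be the heaviest edge of $M\cap N[g]$.

An edge of $M$ is matched as soon as its heavier neighbors are gone. With $\max\emptyset=0$, we therefore have for $f\in M$
\begin{equation}\label{eq:R}
R(f)=1+\max_{g\in H(f)}\rho(g)=1+\max_{g\in H(f)}R(p(g)).
\end{equation}
The second equality holds because $g$ has only two end points, so that $M\cap N[g]=\{p(g),f\}$, and $\rho(g)<R(f)$.

We analyze local max by following the greedy scan. \emph{Step} $i$ scans the $i$-th heaviest edge $e_i$, and $i(f)$ is the step that scans $f$. The words ``at step $i$'' refer to the moment just before $e_i$ is revealed. A quantity indexed by $i$ is \emph{predictable} if it is determined by $e_1,\dots,e_{i-1}$. Since only heavier edges influence the fate of an edge, the values $R(e_1),\dots,R(e_{i-1})$ are predictable.

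An edge $g$ is \emph{free} at step $i$ if no scanned edge of $N[g]$ is in $M$, that is, if $i\le i(p(g))$. Free edges are unscanned, and $e_i\in M$ if and only if $e_i$ is free at step $i$. For $f\in M$, the free edges of $N[f]$ at step $i(f)$ are exactly the edges $g$ with $p(g)=f$.

The first lemma only expresses that all unscanned edges are equally likely to come next. This symmetry also drives the analyses of the greedy scan in \cite{BB,DMM}.

\begin{lemma}\label{lem:swap}
Fix an edge $f$. Let $X_i(g)$ be predictable numbers that are zero unless both $f$ and $g$ are unscanned at step $i$. Then
\[ \Ex\sum_{i=1}^m X_i(e_i)=\Ex\sum_{g\in E}X_{i(f)}(g). \]
\end{lemma}
\begin{proof}
Given $e_1,\dots,e_{i-1}$, both $X_i(e_i)$ and $\ind{e_i=f}\sum_gX_i(g)$ have expectation $\sum_gX_i(g)/(m-i+1)$. Sum over $i$. \qed
\end{proof}

The second lemma turns the event that $f$ is matched within $r$ iterations into a race. Fix $r\ge1$. Call $g$ \emph{open} at step $i$ if $g$ is unscanned and no scanned edge $e\in N[g]$ has $R(e)<r$. Free edges are open. Let $\sigma_f$ be the first step that scans an open edge of $N[f]$. The event $i\le\sigma_f$ is predictable.

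\begin{lemma}\label{lem:race}
The step $\sigma_f$ exists, and $f$ is free at all steps $i\le\sigma_f$. Moreover, $\sigma_f=i(f)$ if and only if $R(f)\le r$.
\end{lemma}
\begin{proof}
The edge $p(f)$ is free, hence open, when it is scanned. So $\sigma_f\le i(p(f))$, which gives the first claim. If $f\notin M$, then $\sigma_f<i(f)$ and $R(f)=\infty$. Let $f\in M$. For $g\in H(f)$ the minimum defining $\rho(g)$ is attained by an edge scanned before $g$. Thus $g$ is open when it is scanned if and only if $\rho(g)\ge r$. So $\sigma_f=i(f)$ if and only if $\rho(g)<r$ for all $g\in H(f)$. By the first equality in (\ref{eq:R}), this means $R(f)\le r$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We use the potential
\[ A_r=\Ex\,|\{g\in E: R(p(g))\ge r\}|, \qquad A_1=m, \]
and show that
\begin{equation}\label{eq:goal}
\Ex|E_r|\le A_r-A_{r+1}\qquad\text{and}\qquad A_r\le m/r .
\end{equation}

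Fix $r$ and an edge $f$, and write $\sigma=\sigma_f$. At step $i$, let $h_i$ be the number of free edges in $N[f]$. Let $k_i$ be the number of edges $g\in N(f)$ that are not free and have $R(p(g))\ge r$. Both numbers are predictable, $h_i$ never increases, and $k_i$ never decreases. Write $h(f)$ and $k(f)$ for their values at step $i(f)$.

For $i\le\sigma$, the edges counted by $k_i$ are exactly the edges of $N(f)$ that are open but not free. To see this, let $g\in N(f)$ be not free. Since $f$ is free, $p(g)$ is the only scanned edge of $M\cap N[g]$. If $R(p(g))<r$, then $g$ is not open. Otherwise $g$ is open provided that it is unscanned. It is unscanned, because else it would have been open when scanned, contradicting $i\le\sigma$.

Let $B$ be the event that $e_\sigma$ is not free at step $\sigma$. Equivalently, $p(f)$ is scanned after step $\sigma$. Let $\pi_f=\Pr[B]$. We have $\pi_f<1$, since $f$ may be the heaviest edge. For any predictable $Y_i$, apply Lemma~\ref{lem:swap} to the three choices
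\begin{align*}
X_i(g)&=\ind{i\le\sigma,\ g\in N(f)\text{ is open but not free}}\,Y_i,\\
X_i(g)&=\ind{i\le\sigma,\ g\in N[f]\text{ is free}},\\
X_i(g)&=\ind{i>\sigma,\ f\text{ is free},\ g\in N[f]\text{ is free}}\,Y_\sigma .
\end{align*}
Only step $\sigma$ can contribute to $\sum_iX_i(e_i)$ in the first two cases, and only step $i(p(f))$ in the third. Using Lemma~\ref{lem:race} on the right hand sides, we obtain
\begin{align}
\Ex[\mathbf 1_B\,Y_\sigma]&=\Ex[\ind{R(f)\le r}\,k(f)\,Y_{i(f)}],\label{eq:a}\\
1-\pi_f&=\Ex[\ind{R(f)\le r}\,h(f)],\label{eq:b}\\
\Ex[\mathbf 1_B\,Y_\sigma]&=\Ex[\ind{r<R(f)<\infty}\,h(f)\,Y_\sigma].\label{eq:c}
\end{align}

First take $Y_i=1$. For $f\in M$ we have $h(f)=|\{g:p(g)=f\}|$. So summing (\ref{eq:c}) and (\ref{eq:a}) over $f$ gives
\begin{equation}\label{eq:sum}
A_{r+1}=\sum_{f\in E}\pi_f=\Ex\sum_{f:\,R(f)\le r}k(f).
\end{equation}
An edge $g$ is counted by $k(f)$ for at most one $f\in M$, because $f$ must be the edge of $M\cap N[g]$ other than $p(g)$. It is counted only if $R(p(g))\ge r$. Hence
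\begin{equation}\label{eq:k}
\Ex\sum_{f\in M}k(f)\le A_r .
\end{equation}
An edge of $E_r$ contributes to $A_r$, but it has no neighbor $f$ with $R(f)\le r$. So the last term of (\ref{eq:sum}) is at most $A_r-\Ex|E_r|$. This is the first part of (\ref{eq:goal}).

For the second part, fix $f$ again and let $q=k_\sigma/h_\sigma$. Here $h_\sigma\ge1$ because $f$ is free, and $q>0$ on $B$. In (\ref{eq:a}) take $Y_i=h_i/k_i$ if $k_i>0$, and $Y_i=0$ otherwise. Together with (\ref{eq:b}) this gives $\Ex[\mathbf 1_B/q]\le1-\pi_f$. In (\ref{eq:c}) take $Y_\sigma=q$. If $i(f)>\sigma$, then $h(f)\,q\le k_\sigma\le k(f)$ by monotonicity. With the Cauchy--Schwarz inequality we get
\[
\Ex[\ind{r<R(f)<\infty}\,k(f)]\ \ge\ \Ex[\mathbf 1_B\,q]\ \ge\ \frac{\pi_f^2}{1-\pi_f}.
\]
Adding (\ref{eq:a}) with $Y_i=1$ yields $\Ex[\ind{f\in M}\,k(f)]\ge\pi_f/(1-\pi_f)$. Now (\ref{eq:k}), (\ref{eq:sum}) and the convexity of $x/(1-x)$ give
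\[
\frac{A_r}{m}\ \ge\ \frac1m\sum_{f\in E}\frac{\pi_f}{1-\pi_f}\ \ge\ \frac{A_{r+1}}{m-A_{r+1}} .
\]
Thus $A_r\le m/r$ implies $A_{r+1}\le m/(r+1)$, and (\ref{eq:goal}) follows by induction.

Telescoping gives $\sum_{t\ge r}\Ex|E_t|\le A_r\le m/r$. Since the sets $E_t$ are nested, $(t-r+1)\,\Ex|E_t|\le m/r$ for $r\le t$. The choice $r=\lceil t/2\rceil$ shows $\Ex|E_t|\le4m/t^2$. \qed
\end{proof}

Consequently, any implementation that spends constant work per remaining edge and iteration needs linear expected work for edges in random order. For the number of iterations we rely on the following known result.

\begin{lemma}[Fischer and Noever {\cite[Corollary~3.1]{FN}}]\label{lem:FN}
On every $n$-node graph with edges in random order, local max stops after $\Oh{\log n}$ iterations with high probability.
\end{lemma}

Here and below, \emph{with high probability} (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$. Hidden constants may depend on $c$.

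{\bf Sequential Model.} The implementation in \cite{Birn} makes three passes over the remaining edges per iteration. With a fixed random order it makes at most $6m$ edge visits in expectation, after $\Oh{n}$ initialization.

{\bf External Memory Model.} An iteration can be carried out by sorting and scanning the remaining edges a constant number of times. This costs $\Oh{\mathrm{sort}(m)/m}$ I/Os per remaining edge until the edges fit into internal memory. The expected total is $\Oh{\mathrm{sort}(m)}$.

\subsection{$\Oh{\log n}$ work-optimal CREW solution}

We use the input format of \cite{Birn}. There is an array of edges, and an adjacency array that holds one entry $(v,e)$ for each end point $v$ of each edge $e$, grouped by $v$. Two weights can be compared in constant time.

\begin{theorem}\label{thm:crew}
There is a randomized CREW PRAM algorithm with $\Oh{(n+m)/\log n}$ processors that, given a graph in this format, always outputs its local max matching. If the edges are in random order, it takes $\Oh{\log n}$ time and $\Oh{n+m}$ work, both w.h.p.\ and in expectation.
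\end{theorem}

For an unweighted graph one first draws $\Oh{\log n}$ random bits per edge as its weight, and breaks ties by index. The weights are distinct w.h.p., and given that, their order is uniform. So the same bounds hold for computing a maximal matching.

Without concurrent writes, an iteration spends logarithmic time on finding the heaviest remaining edge at each node. We first show how to overlap these searches by pointer jumping \cite{Wyllie}, using one processor per edge. Theorem~\ref{thm:main} will then reduce the number of processors.

{\bf Pointer jumping.} Given a list of $s$ edges, sort their $2s$ entries by node and then by decreasing weight. This takes $\Oh{\log s}$ time on $s$ processors \cite{Cole}. Each entry $x$ gets a pointer $J[x]$ to the preceding entry of the same node, or nil if there is none. An edge is \emph{dead} if one of its end points holds the name of another edge. Initially no node holds a name. We repeat the following \emph{pulse}, which takes constant time.
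\begin{enumerate}
\item Every entry $x$ that points to an entry of a dead edge sets $J[x]:=J[J[x]]$. All reads precede all writes.
\item Every edge that is neither selected nor dead, and whose two pointers are nil, is \emph{selected} and writes its name to its two end points.
\end{enumerate}

To bound the number of pulses, define for $f\in M$, recursively along the order,
\begin{equation}\label{eq:P}
P(f)=1+\sum_{g\in H(f)}P(p(g)).
\end{equation}
This counts the dependency paths that end in $f$. The next lemma shows that all searches together cost only an additive term $\log_2P(f)$. The exponential weighting in its proof is the one familiar from Kraft's inequality.

\begin{lemma}\label{lem:jump}
The pulses need no concurrent writes and select only edges of $M$. Each $f\in M$ is selected in a pulse $\tau(f)\le R(f)+\log_2P(f)$.
\end{lemma}
\begin{proof}
Pointers only pass over entries of dead edges. So when an edge is selected, all its heavier neighbors are dead. Hence two neighbors are never selected in the same pulse, and the writes are exclusive. By induction over the pulses, dead edges are not in $M$. An edge without a heavier neighbor in $M$ is in $M$, so all selected edges are in $M$.

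We prove $2^{\tau(f)}\le2^{R(f)}P(f)$ by induction along the order. Each $g\in H(f)$ is dead after pulse $\tau(p(g))$. Give it the \emph{mass} $2^{\tau(p(g))}$, and let $S$ be the total mass of $H(f)$. Let $x_1,\dots,x_d$ be the entries of one end point of $f$, from the heaviest down to the entry $x_d$ of $f$. We claim that if $J[x_i]=x_j$ after $t$ pulses, where $i\le d$, then $x_j,\dots,x_{i-1}$ have total mass at least $2^t$.

This is clear for $t=0$. If $x_i$ does not jump in pulse $t$, then the edge of $x_j$ was not dead after pulse $t-1$, so its mass alone is at least $2^t$. If $x_i$ jumps from $x_l$ to $x_j$, then $x_j,\dots,x_{l-1}$ and $x_l,\dots,x_{i-1}$ each have mass at least $2^{t-1}$. This proves the claim.

Hence both pointers of $f$ are nil as soon as $2^t>S$. As $f$ never dies, $2^{\tau(f)}\le\max(2,2S)$. By (\ref{eq:R}) and the induction hypothesis, $S\le2^{R(f)-1}(P(f)-1)$, and the lemma follows. \qed
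\end{proof}

We need a polynomial bound on $P$. Bounds of this kind are known from the query complexity of random greedy \cite{YYI,Beh,DMM}. For completeness we derive the form we use from Lemma~\ref{lem:swap}.

\begin{lemma}\label{lem:paths}
For edges in random order, $\Ex\sum_{f\in M}P(f)\le m$.
\end{lemma}
\begin{proof}
Write $W(g)=P(p(g))$. This value is determined once $p(g)$ has been scanned. Fix an edge $f$. Let $z_i$ be one plus the sum of $W(g)$ over the edges $g\in N(f)$ scanned before step $i$, and let $\omega=i(p(f))$. Apply Lemma~\ref{lem:swap} to
\begin{align*}
X_i(g)&=\ind{f\text{ is free},\ g\in N[f]\text{ is free}}\,z_i,\\
X_i(g)&=\ind{f\text{ is free},\ g\in N(f)\text{ is unscanned and not free}}\,W(g).
\end{align*}
The sum $\sum_iX_i(e_i)$ equals $z_\omega$ in the first case. It equals $z_\omega-1$ in the second, because an edge of $N(f)$ scanned before step $\omega$ is not free when scanned. For $f\in M$ we have $z_{i(f)}=P(f)$. Therefore
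\[
\Ex\sum_{g:\,p(g)=f}W(g)\ =\ \Ex z_\omega\ \le\ 1+\Ex\Big[\ind{f\in M}\sum_{g\in N(f):\,p(g)\ne f}W(g)\Big].
\]
Sum over $f$. On the left, every edge $g$ occurs once. On the right, the edges of $M$ do not occur and every other edge occurs at most once. So $\Ex\sum_{g\in E}W(g)\le m+\Ex\sum_{g\notin M}W(g)$, which is the claim. \qed
\end{proof}

Let $L=\lceil\log_2n\rceil$. Call a weighted graph on the node set $V$ \emph{shallow} if $R(f)+\log_2P(f)\le c_1L$ for all its matched edges $f$, where $c_1$ is a large constant. By Lemmas~\ref{lem:FN} and~\ref{lem:paths} and Markov's inequality, a graph with edges in random order is shallow w.h.p. On a shallow graph, pointer jumping finishes within $c_1L$ pulses.

Shallowness passes to every edge set $F$ that is closed under $p$. Indeed, every edge of $F\setminus M$ then has a heavier neighbor in $M\cap F$, so $M\cap F$ is the greedy matching of $F$. The map $p$ is unchanged on $F$, and by (\ref{eq:R}) and (\ref{eq:P}) the values $R$ and $P$ do not increase. Every prefix of the order is closed under $p$, and so is every set $E_t$.

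{\bf The algorithm.} We may assume that $n$ exceeds a suitable constant. If $m\le n/L$, there are enough processors to apply pointer jumping to the whole graph. So let $m>n/L$ and $T=\lceil\sqrt L\rceil$. The algorithm has four stages.
\begin{enumerate}
\item Sort a copy of the first $\lceil m/L\rceil$ edges of the edge array, called the \emph{sample}. Let $F$ consist of all edges that are at least as heavy as the $\lceil m/L^2\rceil$-th heaviest sample edge.
\item Compute the greedy matching of $F$ by pointer jumping. Let $G'$ consist of the edges with no matched end point.
\item Run $T$ iterations of local max on $G'$. Let $E'_t$ be the set of edges left after $t$ of them.
\item Compute the greedy matching of $E'_T$ by pointer jumping.
\end{enumerate}
Since $F$ is a prefix of the order, the edges matched in Stages 2--4 together form $M$. The use of a prefix to reduce the degrees is taken from \cite{BFS}.

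\begin{lemma}\label{lem:sizes}
For edges in random order, the following hold w.h.p.
\begin{enumerate}
\item[(a)] $m/(2L)\le|F|\le2m/L$.
\item[(b)] $G'$ has maximum degree at most $D=c_2L^2$, for a constant $c_2$.
\item[(c)] $|E'_t|\le20m/(t+1)^2$ for $0\le t\le T$. In particular, $|E'_T|\le20m/L$.
\item[(d)] $F$ and $E'_T$ are shallow.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number of sample edges among the $j$ heaviest edges is hypergeometric with mean $(1+o(1))j/L$. Chernoff bounds apply to it \cite{Hoeffding}. Using them for $j=\lfloor m/(2L)\rfloor$ and $j=\lfloor2m/L\rfloor$ bounds the failure probability by $\exp(-\Omega(m/L^2))$.

(b) Let $j=\lfloor m/(2L)\rfloor$. If a node has more than $D$ free edges after $j$ steps, then it had more than $D$ free edges at each of these steps, and each step missed them. This has probability at most $\exp(-Dj/m)\le\exp(-c_2L/3)$. Now use (a) and a union bound over the nodes.

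(c) The event $|F|=j$ is determined by $e_1,\dots,e_j$. So if we condition on the ordered prefix $F$, then $G'$ is fixed and its edges are in random order. Suppose that (b) holds, and generate the order of $G'$ by independent uniform weights. Whether an edge lies in $E'_t$ depends only on the weights within distance $2t$ in the line graph. Changing one weight therefore changes $|E'_t|$ by at most $\lambda=(2D)^{2T}=n^{o(1)}$. By the bounded differences inequality \cite{McD},
\[
\Pr\big[\,|E'_t|>\Ex|E'_t|+m/L\,\big]\le\exp\!\big(-2m/(L\lambda)^2\big)\le\exp\!\big(-n^{1-o(1)}\big).
\]
For $1\le t\le T$, Theorem~\ref{thm:main} gives $\Ex|E'_t|\le16m/(t+1)^2$. Also $m/L\le4m/(t+1)^2$, because $(T+1)^2\le4L$. The case $t=0$ is trivial.

(d) Both $G$ and, conditionally on $F$, the graph $G'$ have their edges in random order. So they are shallow w.h.p., and this passes to $F$ and to $E'_T$, respectively. \qed
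\end{proof}

A global compaction takes logarithmic time, so we cannot afford one in each iteration of Stage~3. We compact within small random groups instead. Randomly spreading tasks over processors is a standard remedy on exclusive write machines; see e.g.\ \cite{HZ}.

\begin{lemma}\label{lem:balance}
For any fixed order satisfying (b) and (c), Stage~3 can be run in $\Oh{L}$ time on $\Oh{(n+m)/L}$ CREW processors w.h.p.
\end{lemma}
\begin{proof}
Let $a$ be the power of two with $n/L^5\le a<2n/L^5$. Arrange the nodes in at most $L^5$ rows of length $a$, padding the last row with isolated nodes. Rotate each row by an independent uniform offset. The $a$ columns are the \emph{groups}. Each group gets $b=\lceil(n+m)/(aL)\rceil$ processors, which makes $\Oh{(n+m)/L}$ in total. Each group also gets a private array with the entries of its nodes in $G'$, stored node by node. Global prefix sums set this up in $\Oh{L}$ time.

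The \emph{load} of a group after $t$ iterations is the sum of the degrees of its nodes in $E'_t$. It is at most $DL^5$. The set $E'_t$ does not depend on the offsets. So the load is a sum of independent terms in $[0,D]$, one per row, with mean
\[ \frac{2|E'_t|}{a}\ \le\ \mu_t:=\frac{40(n+m)}{a(t+1)^2}. \]
For $t\le T$ we have $\mu_t\ge5L^4$. By a Chernoff bound, the load exceeds $2\mu_t$ with probability at most $\exp(-\mu_t/(3D))=\exp(-\Omega(L^2))$. Thus w.h.p.\ this happens for no group and no $t\le T$.

Iteration $t+1$ has three parts. First, each group uses a segmented prefix maximum to find and record the heaviest remaining edge $C[v]$ of each of its non-isolated nodes $v$. Second, each entry $(v,e)$ with $e=\{u,v\}$ tests whether $C[u]=C[v]=e$, and if so records at $v$ that $v$ is matched by $e$. Third, each group removes the entries of edges with a matched end point and compacts its array by prefix sums. A group writes only to its own array and its own nodes, and at most one entry writes to each node. So all writes are exclusive.

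Each part takes time $\Oh{\mu_t/b+\log(DL^5)}=\Oh{L/(t+1)^2+\log L}$. This bound is known in advance. We give each part a time slot of this length, so the groups stay synchronized without communicating. The slots add up to $\Oh{L+T\log L}=\Oh{L}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:crew}]
Suppose that the conclusions of Lemmas~\ref{lem:sizes} and~\ref{lem:balance} hold. The sample, $F$ and $E'_T$ have $\Oh{m/L}$ edges each, so sorting and pointer jumping on them take $\Oh{L}$ time. Extracting $F$, $G'$ and $E'_T$ needs a constant number of global prefix sums. The total time is $\Oh{L}$, and hence the work is $\Oh{n+m}$.

A processor that finds a size bound or a time slot exceeded stops and records a failure. So does the processor of an edge that is neither selected nor dead after $c_1L$ pulses. After each stage we test for failures in $\Oh{L}$ time. If there is one, we start over with the sequential greedy algorithm, which takes $\Oh{n^2\log n}$ time. We can make the probability of this at most $n^{-3}$, so the bounds also hold in expectation. \qed
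\end{proof}

Prefix sums also deliver $M$ as a list together with its length. For this form of output the time bound is optimal. Encode each of $k$ bits by two edges on four private nodes, disjoint for a one and adjacent for a zero. A maximal matching has more than $k$ edges if and only if some bit is one, and computing the OR takes $\Omega(\log k)$ time even on a randomized CREW PRAM \cite{DKR}.

\section{Hard Instances and Independent Sets}

We now show that the rate in Theorem~\ref{thm:main} cannot be improved, and that the bound $2m$ is not special to matchings.

\subsection{Graphs That Shrink Slowly}

\begin{theorem}\label{thm:lower}
For all $T\ge1$ and $\varepsilon>0$ there is a bipartite graph for which, with edges in random order, $\Ex|E_t|\ge(1-\varepsilon)\,m/(t+1)^2$ for all $0\le t\le T$.
\end{theorem}

Hence no bound $\Ex|E_t|\le C\beta^tm$ with constants $C$ and $\beta<1$ holds for all graphs. Also, the constant $2$ in Theorem~\ref{thm:main} cannot be lowered below $\sum_{t\ge0}(t+1)^{-2}=\pi^2/6$. Like the lower bound graphs of Kuhn, Moscibroda and Wattenhofer \cite{KMW}, our graphs combine geometrically graded degrees with large girth.

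\begin{proof}
Fix $\ell$ with $(T+1)/\ell\le\varepsilon/2$. All limits below are for an integer $K\to\infty$. Take layers $V_0,\dots,V_\ell$ with $|V_j|=K^{\ell+j}$, and let $k_j=K^{\ell-j}$. Join $V_j$ to $V_{j+1}$ by $K^{2j+1}$ disjoint complete bipartite graphs, each with $k_{j+1}$ nodes in $V_j$ and $k_j$ nodes in $V_{j+1}$. A node of $V_j$ then has $k_j$ \emph{down} edges to $V_{j+1}$ if $j<\ell$, and $k_j$ \emph{up} edges to $V_{j-1}$ if $j>0$.

We use the standard fact that every finite graph has finite covering graphs (lifts) of arbitrarily large girth, and pass to one of girth more than $4T+20$. This preserves the up and down degrees, and all neighborhoods examined below are trees. Since the up and down degrees agree in each inner layer, there are $m/\ell$ edges between any two consecutive layers. Give the edges independent uniform weights.

For $v\in V_j$ with $j<\ell$, let $d(v)$ be its heaviest down edge. An up edge of $v$ is \emph{active} if it is heavier than $d(v)$. Call $v$ \emph{regular} if $d(v)$ is the heaviest edge at its other end point. Call $v$ \emph{good} if it is regular and, for every active up edge $\{u,v\}$, the node $u$ is regular and $d(u)\ne\{u,v\}$.

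A regular node $u$ is an end point of $p(d(u))$, so it is matched by an edge at least as heavy as $d(u)$. It follows that the active edges of a good node $v$ are not in $M$, and hence that $d(v)\in M$.

Let $Q_0(v)$ be the sure event. For $1\le t\le j$, let $Q_t(v)$ be the event that $v$ is good and has an active edge $\{u,v\}$ for which $Q_{t-1}(u)$ holds. Then $Q_t(v)$ implies that $v$ is unmatched after $t$ iterations. Indeed, $p(\{u,v\})$ is the matching edge at $u$, so $R(p(\{u,v\}))\ge t$ by induction, and (\ref{eq:R}) gives $R(d(v))\ge t+1$.

Consider an edge $e=\{u,v\}$ with $u\in V_{j-1}$ and $v\in V_j$. Deleting $e$ from the graph can change the regularity of $u$, or an event $Q_t(u)$, only if $e=d(u)$. This has probability $1/k_{j-1}$. It can change $Q_t(v)$ only if $e$ is active, which has probability $1/(k_j+1)$.

We show by induction on $t\le T$ that $\Pr[Q_t(v)]\to1/(t+1)$, uniformly for $v\in V_j$ with $t\le j<\ell$. Let $t\ge1$ and $k=k_j$. The other end point of $d(v)$ has at most $2k/K$ edges, so $v$ fails to be regular with probability at most $2/K$. This bound holds in every layer before the last, and also after one down edge has been deleted. The number $Z$ of active edges of $v$ satisfies $\Ex Z\le1$ and
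\[ \Pr[Z\ge z]=\prod_{y=0}^{z-1}\frac{k-y}{2k-y}\ \longrightarrow\ 2^{-z}. \]

With probability at least $1-k/k_{j-1}=1-1/K$, no up neighbor $u$ of $v$ has $d(u)=\{u,v\}$. In that case we may evaluate the events for each $u$ with $\{u,v\}$ deleted. These modified events depend on disjoint branches of a tree. So they are independent for different $u$, and independent of the weights at $v$. It follows that $v$ fails to be good with probability at most $2/K+1/K+(2/K)\,\Ex Z\le5/K$. By the induction hypothesis,
\[
\Pr[Q_t(v)]\ \longrightarrow\ 1-\sum_{z\ge0}2^{-z-1}\Big(1-\frac1t\Big)^z=\frac1{t+1}.
\]

Finally, let $e=\{u,v\}$ join $V_{j-1}$ and $V_j$, where $T<j<\ell$. Deleting $e$ changes $Q_t(u)$ or $Q_t(v)$ with probability $o(1)$, and it makes the two events independent. If both hold, then $e\in E_t$. Hence $\Pr[e\in E_t]\ge1/(t+1)^2-o(1)$. Such edges make up a fraction $1-(T+1)/\ell\ge1-\varepsilon/2$ of all edges, so a large $K$ proves the theorem. \qed
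\end{proof}

\subsection{Maximal Independent Sets}

In the node version of local max, each iteration selects all nodes that are heavier than their remaining neighbors, and deletes them and these neighbors. With a fixed random order this is Luby's algorithm without re-randomization, as studied in \cite{BFS,FN}. Let $E_t$ again be the set of edges left after $t$ iterations.

\begin{theorem}\label{thm:mis}
For every graph with a fixed, uniformly random order of the nodes, $\sum_{t\ge0}\Ex|E_t|\le2m$.
\end{theorem}

A node that survives an iteration was not isolated at its start. So inspecting all remaining nodes and edges in every iteration takes $\Oh{n+m}$ expected work. The proof combines our race with the idea of M\'etivier et al.~\cite{MRSZ} of looking at the joint neighborhood of two adjacent nodes.

\begin{proof}
Define $N$, $M$, $R$, $p$, free, open and $\sigma$ for nodes as in Section~\ref{s:parallel}. Lemmas~\ref{lem:swap} and~\ref{lem:race} remain valid, since they use only that the neighbor relation is symmetric. Fix $r\ge1$. For nodes $u,g$ let $c_u(g)=1/2$ if $g\in N(u)$, and $c_u(g)=1$ otherwise. For each ordered pair $(u,w)$ of adjacent nodes, apply Lemma~\ref{lem:swap} with $f=u$ and
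\[ X_i(g)=\ind{i\le\min(\sigma_u,\sigma_w),\ g\in N(w)\text{ is open}}\,c_u(g). \]
The left hand sides for $(u,w)$ and $(w,u)$ add up to one. This is because $\min(\sigma_u,\sigma_w)$ is the first step that scans an open node of $N(u)\cup N(w)=N[u]\cup N[w]$, and that node has total coefficient one. On the right, $i(u)\le\min(\sigma_u,\sigma_w)$ implies $R(u)\le r$ and $p(w)=u$. Summing over all pairs gives
\[
m\ \le\ \Ex\sum_{\substack{w\notin M\\ R(p(w))\le r}}\ \ \sum_{\substack{g\in N(w)\\ \text{open at step }i(p(w))}}c_{p(w)}(g).
\]
Charge the term for $(w,g)$ to the edge $\{w,g\}$. Consider an edge $e=\{x,y\}$, named so that $p(x)$ is at least as heavy as $p(y)$, and let $\lambda(e)=R(p(x))$.

Suppose that $p(x)=p(y)$. If this node is $x$ or $y$, then $e$ receives at most one term. Otherwise it receives at most two terms of value $1/2$. In both cases its charge is at most $\ind{\lambda(e)\le r}$.

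Suppose that $p(x)\ne p(y)$. The term for $(x,y)$ is at most $\ind{\lambda(e)\le r}$. The term for $(y,x)$ requires $x$ to be open after $p(x)$ has been scanned. So it is at most $\ind{\lambda(e)\ge r,\ R(p(y))\le r}$.

If $e\in E_r$, then both $R(p(x))$ and $R(p(y))$ exceed $r$, and $e$ is not charged. So the charge of every edge is at most $1+\ind{\lambda(e)=r}-\ind{e\in E_r}$. It follows that $\Ex|E_r|\le\Ex|\{e:\lambda(e)=r\}|$. These bounds add up to $m$ over all $r\ge1$. \qed
\end{proof}

\section{Conclusions}

Local max does not need re-randomization. With one uniformly random edge order it obeys the same bound $2m$ on the expected sum of the edge counts, although the graph may shrink only quadratically. This decay is still fast enough to compute the same matching in logarithmic time and linear work w.h.p.\ on a CREW PRAM.

Several questions are left open. The best constant in the work bound for matchings lies between $\pi^2/6$ and $2$, and we do not know its value. We have not determined the rate of decay for independent sets. Our pointer jumping relies on concurrent reads, and it would be interesting to compute the greedy matching within the same bounds on an EREW PRAM. Finally, we have run no experiments, so it remains to be seen whether overlapping the iterations helps in practice.

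\begin{thebibliography}{99}
\bibitem{Beh} S. Behnezhad. Time-optimal sublinear algorithms for matching and vertex cover. FOCS 2021.
\bibitem{BCMT} S. Behnezhad, M. Charikar, W. Ma, L.-Y. Tan. Almost 3-approximate correlation clustering in constant rounds. FOCS 2022.
\bibitem{Birn} M. Birn, V. Osipov, P. Sanders, C. Schulz, N. Sitchinava. Efficient parallel and external matching. Euro-Par 2013. arXiv:1302.4587.
\bibitem{BB} G. E. Blelloch, A. C. Brady. Parallel batch-dynamic maximal matching with constant work per update. arXiv:2503.09908, 2025.
\bibitem{BFS} G. E. Blelloch, J. T. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA 2012.
\bibitem{Cole} R. Cole. Parallel merge sort. SIAM J. Comput. 17, 1988.
\bibitem{DMM} M. Dalirrooyfard, K. Makarychev, S. Mitrovi\'c. A simple average-case analysis of recursive randomized greedy MIS. arXiv:2604.01462, 2026.
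\bibitem{DKR} M. Dietzfelbinger, M. Kuty{\l}owski, R. Reischuk. Exact lower time bounds for computing Boolean functions on CREW PRAMs. J. Comput. Syst. Sci. 48, 1994.
\bibitem{FN} M. Fischer, A. Noever. Tight analysis of parallel randomized greedy MIS. SODA 2018. arXiv:1707.05124.
\bibitem{GJ} M. Ghaffari, C. Jiang. True work-efficiency in parallel derandomization. arXiv:2608.21987, 2026.
\bibitem{HZ} S. Halperin, U. Zwick. An optimal randomised logarithmic time connectivity algorithm for the EREW PRAM. J. Comput. Syst. Sci. 53, 1996.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
\bibitem{Hoepman} J.-H. Hoepman. Simple distributed weighted matchings. arXiv:cs/0410047, 2004.
\bibitem{II} A. Israeli, A. Itai. A fast and simple randomized parallel algorithm for maximal matching. Inform. Process. Lett. 22, 1986.
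\bibitem{KMW} F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. J. ACM 63, 2016.
\bibitem{Luby} M. Luby. A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput. 15, 1986.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
\bibitem{MRSZ} Y. M\'etivier, J. M. Robson, N. Saheb-Djahromi, A. Zemmari. An optimal bit complexity randomized distributed MIS algorithm. Distributed Computing 23, 2011.
\bibitem{Preis} R. Preis. Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs. STACS 1999.
\bibitem{RSSW} H. Reinst\"adtler, C. Schulz, N. Sitchinava, F. Walliser. Efficient parallel algorithms for hypergraph matching. arXiv:2602.22976, 2026.
\bibitem{Wyllie} J. C. Wyllie. The complexity of parallel computations. PhD thesis, Cornell University, 1979.
\bibitem{YYI} Y. Yoshida, M. Yamamoto, H. Ito. An improved constant-time approximation algorithm for maximum matchings. STOC 2009.
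\end{thebibliography}

\end{document}
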